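# Backward Reachability under Output Feedback: Exact Convex Synthesis for Uncertain Polynomial Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hierarchy of semidefinite programs is given for finite-horizon robust backward reachability when the controller sees only a partial, noisy measurement. The plant is polynomial and affine in a perturbation that obeys integral quadratic constraints (IQCs) and forms no algebraic loop. The input set is compact, the safe set is bounded and open, and the target is open. Every feasible point yields an inner-approximation to the backward reachable set and a finite-dimensional, sampled-data output-feedback law. The programs have no bilinear terms. If the IQCs include a norm bound and are concave in the perturbation output, the hierarchy is exact: its optimal values converge to the volume of the set attainable by controllers with arbitrary memory and finitely many decision times. Exactness holds for any combination of norm-bounded operators, unmodeled LTI dynamics, Lipschitz nonlinearities, unknown parameters and unknown constant delays. No convergence rate is claimed.

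## I. Introduction

The backward reachable set (BRS) collects the initial states from which feedback can bring a system safely to a target by a deadline, whatever the uncertainty does. This set depends on what the controller can see.

When the whole state is measured, the BRS is described by a Hamilton–Jacobi equation [2]. Convex hierarchies approximate it from outside [3], and from inside once a controller is fixed [4], [5]. Yin, Seiler and Arcak [1] admitted dynamic uncertainty by means of IQCs [6]. Their sum-of-squares (SOS) program is a sufficient condition and is bilinear, as is its recent relative [7]. Convex state-feedback conditions are available in discrete time [8]–[10].

Much less is known when part of the state is hidden. This difficulty is already present in [1], where the controller measures the plant state but may not use the state of the IQC filter. The exact theory of partially observed games requires a Hamilton–Jacobi equation on an infinite-dimensional space [11]. Computational methods fix an estimator in advance [12] or abstract the controller's memory [13]. Even for linear plants, output-feedback synthesis with IQCs generally alternates between controller and multiplier [14]. We know of no convex condition that is necessary and sufficient for robust output-feedback reachability of nonlinear systems.

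This paper gives such a condition. It uses a storage function with two parts,
$$V=S(\text{hidden and measured states})+Z(\text{measured states},\ \text{control input}).$$
Minimizing $V$ over the input then requires only measured quantities. The information constraint thus becomes a linear constraint on $V$.

There are three contributions. First, we give a dissipation inequality that is linear in $(S,Z)$ and produces an output-feedback law (Theorem 1). Second, and mainly, we prove that the splitting loses nothing, and that a fixed bank of integrators can replace the estimator (Theorem 2). Third, we give lists of IQCs for which the result is exact for the actual perturbation classes (Theorem 3).

Several ingredients come from earlier work. Making the control input an argument of the storage function follows [1, Sec. III]. Averaging over the input to obtain convexity is used in [8], [9], for fully observed discrete-time systems without an adversary. In continuous time, the averaging term has the form found in the Lyapunov–Metzler inequalities [15]. Fixed linear filters followed by a polynomial are classical approximators [16]. The construction of $S$ is related to converse barrier theorems [17] and to the information state [11], and the smoothing step follows an idea of Krylov [18].

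Section II states the problem and the convex program. Section III proves exactness. Section IV treats structured perturbations, Section V works an example, and Section VI concludes.

### A. Notation

The Euclidean norm is $|\cdot|$, the $\mathcal L_2$ norm is $\|\cdot\|$, and $a_+=\max(a,0)$. For a finite list of polynomials $\Gamma=(\gamma_i)$, $\mathcal Q_N(\Gamma)$ is the set of sums $s_0+\sum_i s_i\gamma_i$ in which each $s_i$ is SOS of degree at most $2N$. The letter $L$ denotes positive constants that may change from line to line.

## II. Backward Reachability with Output Feedback

### A. Problem Setup

On the horizon $[0,T]$, the uncertain system is
$$\dot x=f(x,u)+g(x,u)w,\qquad v=h(x,u),\qquad w=\Delta(v),\qquad y=c(x),\tag{1}$$
with $u(t)\in U$ and $x(0)\in X_0$. The controller receives the signal $y$ and the initial information $\theta=c_0(x(0))$, where $c_0$ has $c$ among its components. State feedback is the case $c(x)=c_0(x)=x$.

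Disturbances and sensor noise are counted as components of $w$. A noisy measurement $\tilde c(x)+\tilde Dw$ is included by appending its integral to the state and measuring that integral, which carries the same information. Unknown parameters are constant, unmeasured states. Actuator uncertainty is allowed because $v$ may depend on $u$. Unlike [1], we require the dynamics to be affine in $w$, and $v$ not to depend directly on $w$.

**Assumption 1.** (i) The maps $f,g,h,c,c_0$ are polynomial.

(ii) The sets $U$ and $X_0$ are nonempty. Each is defined by finitely many non-strict polynomial inequalities, one of which is a ball constraint.

(iii) The safe set $X=\{p_1<0,\dots,p_{n_p}<0\}$ and the target $X_T=\{p_T<0\}$ are defined by polynomials. Moreover, $X_0\subset X$, and $\hat X:=\{p_1\le0,\dots,p_{n_p}\le0\}$ is compact.

**Definition 1.** A *controller* consists of decision times $0=t_0<\dots<t_m=T$ and, for each $k<m$, an arbitrary map that assigns to $(\theta,y|_{[0,t_k]})$ a measurable input $u:[t_k,t_{k+1})\to U$.

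No continuity or memory restriction is imposed. Open-loop inputs, sampled-data laws and all causal laws with a positive delay are included. Remark 1 shows that continuous laws without delay achieve nothing more.

### B. Integral Quadratic Constraints

The perturbation is described by a sequence of hard IQCs, indexed by $j=1,2,\dots$. A finite list is covered by repetition. The $j$th IQC has an LTI filter, not necessarily stable,
$$\dot x_{\psi j}=A_jx_{\psi j}+B_{j1}v+B_{j2}w,\qquad z_j=C_jx_{\psi j}+D_{j1}v+D_{j2}w,\qquad x_{\psi j}(0)=0,$$
a symmetric polynomial matrix $M_j(t,x)$, and a constant $R_j\ge 0$. It requires
$$q_j(t):=R_j^2+\int_0^t z_j^\top M_j(s,x(s))\,z_j\,ds\ \ge 0 .\tag{2}$$

**Assumption 2.** (i) The first IQC is a norm bound: $z_1^\top M_1z_1=\sigma^2|v|^2-|w|^2$.

(ii) For every $j$, $D_{j2}^\top M_jD_{j2}\preceq0$ on $[0,T]\times\hat X$.

A *run* is a solution $(x,u,w)$ of the differential equation in (1) on an interval $[0,\tau]\subseteq[0,T]$, with $x(0)\in X_0$ and $w\in\mathcal L_2$, along which $x(t)\in\hat X$, $u(t)\in U$, and (2) holds for all $j$. The run *fails* if $(\tau,x(\tau))$ belongs to the closed set
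$$\mathcal E=\{(t,x)\in[0,T]\times\hat X:\ \max_ip_i(x)=0,\ \text{ or }\ t=T\text{ and }p_T(x)\ge0\}.$$

**Definition 2.** The set $BRS$ consists of those $\xi\in X_0$ for which there is a controller under which no run with $c_0(x(0))=c_0(\xi)$ fails.

The controller must therefore succeed from every initial state that gives the same initial information as $\xi$.

### C. Robust Backward Reachability

Fix a level $N\ge1$. The controller keeps the *record*
$$\eta(t)=\Big(\theta,\ \int_0^t|u|^2ds,\ \Big(\int_0^ts^iu\,ds,\ \int_0^ts^iy\,ds\Big)_{0\le i<N}\Big).\tag{3}$$
We write $\dot\eta=r(t,u,y)$ and $\eta(0)=(\theta,0)$. The map $r$ is affine in $y$.

The extended state $\zeta=(x,(x_{\psi j},q_j)_{j\le N},\eta)$ obeys
$$\dot\zeta=F(t,\zeta,u,w),\qquad \zeta(0)=\zeta^0(x(0)),\tag{4}$$
where $F$ and $\zeta^0$ are polynomial, and $F$ has degree at most two in $w$. The state of level $N$ is a subvector of the state of level $N+1$, and its dynamics do not involve the added coordinates.

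Assumption 2(i) bounds $\|w\|$ uniformly over all runs. By the Cauchy–Schwarz inequality, each coordinate $\zeta_i$ then has an explicit bound $b_i$ along all runs. Fix these bounds and put
$$\mathcal C_N=\{\zeta:x\in\hat X,\ q_1,\dots,q_N\ge0\},\qquad \mathcal B_N=\{\zeta\in\mathcal C_N:|\zeta_i|\le b_i\ \forall i\}.$$

Fix any $\lambda>0$ and any probability measure $\mu$ whose support is $U$. An overbar denotes the $\mu$-average over $u$. We use storage functions
$$V(t,\zeta,u)=S(t,\zeta)+Z(t,c(x),\eta,u),\tag{5}$$
and the linear operator
$$\mathcal DV=\partial_tV+\partial_\zeta V\cdot F+\lambda(\bar V-V).$$
The IQCs enter $\mathcal DV$ through the terms $\partial_{q_j}S\;z_j^\top M_jz_j$. When $S$ is linear in $q$ with constant coefficients, these are the supply terms of [1]. In general, the multipliers $\partial_{q_j}S$ vary along the trajectory.

**Theorem 1.** *Under Assumptions 1 and 2, suppose that polynomials $S,Z,\rho$ satisfy*
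$$\mathcal DV\le0\quad\text{on }[0,T]\times\mathcal B_N\times U\times\mathbb R^{n_w},\tag{6a}$$
$$V\ge0\quad\text{on }[0,T]\times\mathcal B_N\times U\ \text{ wherever }(t,x)\in\mathcal E,\tag{6b}$$
$$\bar V(0,\zeta^0(\xi))+\rho(c_0(\xi))\le0\quad\text{for }\xi\in X_0.\tag{6c}$$
*Then $\Omega:=\{\xi\in X_0:\rho(c_0(\xi))>0\}\subseteq BRS$. More precisely, for every $\epsilon>0$ and every sufficiently small sampling period, the law*
$$u(t)=u_k\in\arg\min_{u\in U}Z(t_k,y(t_k),\eta(t_k),u),\qquad t_k\le t<t_{k+1},\tag{7}$$
*admits no failing run with $\rho(\theta)\ge\epsilon$.*

*Proof.* Runs stay in $\mathcal B_N$. The bound on $\|w\|$ makes $y$ and $\eta$ Hölder continuous with exponent $1/2$, uniformly over runs. Let $T_s$ be the sampling period.

At $t_k$ we have $V-\bar V=Z-\bar Z\le0$. Hence $V-\bar V\le L\sqrt{T_s}$ until $t_{k+1}$, and (6a) gives $\dot V\le\lambda L\sqrt{T_s}$ between samples. At a sample, $S$ is unchanged and $Z$ does not increase. Initially, $V\le\bar V\le-\epsilon$. Therefore
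$$V\le-\epsilon+\lambda LT\sqrt{T_s}$$
along the whole run. For small $T_s$ this is negative, and (6b) excludes failure. ∎

To obtain an SOS program, let $\Gamma$ list $t(T-t)$ and the polynomials defining $\mathcal B_N$ and $U$. Let $\Gamma_0$ list those defining $X_0$. Signs are chosen so that each polynomial is nonnegative on its set. Let $\nu$ be a finite Borel measure on $X_0$, such as volume. With $S,Z,\rho$ of degree at most $2N$, define
$$\begin{aligned}J_N=\sup_{S,Z,\rho}\ &\int_{X_0}\rho\circ c_0\,d\nu\\ \text{s.t. }\ &-\mathcal DV\in\mathcal Q_N(\Gamma),\\ &V\in\mathcal Q_N(\Gamma,p_i)\ \ (i\le n_p),\qquad V|_{t=T}\in\mathcal Q_N(\Gamma,p_T),\\ &-\bar V(0,\zeta^0)-\rho\circ c_0\in\mathcal Q_N(\Gamma_0),\qquad 1-\rho\circ c_0\in\mathcal Q_N(\Gamma_0).\end{aligned}\tag{8}$$
Given the moments of $\mu$ and $\nu$, this is a single semidefinite program. The zero polynomials are feasible, and a feasible point at level $N$ remains feasible at all higher levels.

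## III. Exactness of the Convex Program

We now build a solution of (8) from an arbitrary successful controller. The function $S$ will measure how far an extended state is from being reachable. This identifies the records that could conceal a failure, and $Z$ will steer the record away from them. Assumptions 1 and 2 hold throughout.

### A. Storage for the Hidden States

A *path* on $[0,\tau]$ consists of an absolutely continuous $\zeta$, a measurable $U$-valued $u$, and $w\in\mathcal L_2$. It need not satisfy (4). Its *defect* is
$$\operatorname{dist}(\zeta(0),\zeta^0(X_0))+\int_0^\tau|\dot\zeta-F(t,\zeta,u,w)|\,dt+\max_{t\le\tau}\Big(\operatorname{dist}(\zeta(t),\mathcal C_N)-\frac1N\Big)_+.\tag{9}$$
Let $\beta_N(\tau,\zeta)$ be the infimum of the defects of paths that end at $\zeta$ at time $\tau$. It is nonnegative, locally bounded, and zero along runs.

**Lemma 1.** *(a) $\beta_N$ is $2$-Lipschitz in $\zeta$. On each bounded set of states, $\beta_N-Lt$ is nonincreasing in $t$ for some $L$.*

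*(b) $\beta_N$ is nonincreasing along solutions of $\dot\zeta=F$ that stay within $1/N$ of $\mathcal C_N$.*

*(c) If $\zeta$ is the level-$N$ part of $\zeta'$, then $\beta_N(t,\zeta)\le\beta_{N+1}(t,\zeta')$.*

*Proof.* For $\tau=0$, the Lipschitz bound is immediate. For $\tau>0$, move the endpoint by a vector $e$ by adding a linear ramp on $[\tau-a,\tau]$. The integral in (9) grows by at most $|e|+o(1)$ as $a\to0$, because $|w|^2$ is integrable. The last term grows by at most $|e|$. Next, prolonging a path for time $a$ with constant state and $w=0$ costs at most $La$. This proves (a).

Prolonging a path by a solution as in (b) costs nothing. Finally, deleting the coordinates added at level $N+1$ increases none of the three terms in (9). ∎

### B. Detecting Failure from a Finite Record

Let $Y$ be a closed ball containing $c(x)$ whenever $\operatorname{dist}(x,\hat X)\le2$. A *history* is a triple $(\theta,u,y)$ with $\theta\in c_0(X_0)$ and with measurable signals $u,y$ taking values in $U$ and $Y$. It need not come from the plant. Its record is given by (3).

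Let $\mathcal A_N$ be the set of points
$$\eta+\int_\tau^Tr(t,u(t),y(t))\,dt,$$
where $u,y$ are any such signals, and $\eta$ is the record component of a state $\zeta$ with $(\tau,x)\in\mathcal E$ and $\beta_N(\tau,\zeta)<1/N$. Put
$$\phi_N=\min\{1,\operatorname{dist}(\cdot,\mathcal A_N)\},$$
with $\phi_N=1$ if $\mathcal A_N$ is empty. By Lemma 1(c), $\mathcal A_{N+1}$ projects into $\mathcal A_N$. For a fixed history, $\phi_N(\eta(T))$ is therefore nondecreasing in $N$.

**Lemma 2.** *Suppose that a history $(\theta,u,y)$ on $[0,T]$ has $\phi_N(\eta(T))=0$ for every $N$. Then some failing run on an interval $[0,\tau]$ has initial information $\theta$, input $u|_{[0,\tau]}$ and output $y|_{[0,\tau]}$.*

*Proof.* For each $N$, choose a point of $\mathcal A_N$ within $1/N$ of the record. It comes from a path $(\zeta_N,u_N,w_N)$ on $[0,\tau_N]$ of defect less than $1/N$, followed by signals $u_N,y_N$ on $[\tau_N,T]$. Set $y_N=c(x_N)$ before $\tau_N$. After $\tau_N$, hold $x_N$ constant and set $w_N=0$. Let $\xi_N\in X_0$ attain the first distance in (9).

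The record of $(c_0(\xi_N),u_N,y_N)$ is within $2/N$ of that of $(\theta,u,y)$. Thus $c_0(\xi_N)\to\theta$, and all polynomial moments of the bounded signals $u_N,y_N$ converge. It follows that $u_N\to u$ and $y_N\to y$ weakly in $\mathcal L_2$. The record also gives $\|u_N\|\to\|u\|$, so $u_N\to u$ strongly.

On $[0,\tau_N]$, the path satisfies the integral form of (4) up to a uniform error $1/N$, and it stays within $2/N$ of $\mathcal C_N$. Its $q_1$ component then shows that $\|w_N\|$ is bounded. Hence $x_N$ is within $1/N$ of a bounded sequence of functions whose derivatives are bounded in $\mathcal L_2$. Along a subsequence,
$$\tau_N\to\tau,\qquad\xi_N\to\xi\in X_0,\qquad x_N\to x\ \text{uniformly},\qquad w_N\to w\ \text{weakly}.$$

Fix $t<\tau$. The functions $f,g,h$, evaluated at $(x_N,u_N)$, converge strongly in $\mathcal L_2[0,t]$. So $(x,u,w)$ solves the plant equation from $\xi$. For fixed $j$, the filter states converge pointwise and boundedly to those driven by $(v,w)$. Thus $z_{j,N}$ is the sum of a strongly convergent sequence and $D_{j2}w_N$. Also, $M_j(\cdot,x_N)\to M_j(\cdot,x)$ uniformly.

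By Assumption 2(ii), the part of the integral in (2) that is quadratic in $w$ is concave, hence weakly upper semicontinuous. The other parts converge. Therefore
$$q_j(t)\ge\limsup_Nq_{j,N}(t)\ge0 .$$
The same holds at $t=\tau$, by continuity or, if $\tau=0$, because $q_j(0)=R_j^2$.

The limit is thus a run, with $c_0(\xi)=\theta$ and $y=c(x)$ on $[0,\tau]$. It fails because $\mathcal E$ is closed. ∎

**Remark 1.** Fix $\theta$, and let $\kappa$ be a causal map from continuous outputs to continuous $U$-valued inputs that is continuous in the uniform norm. If $u=\kappa(y)$ admits no failing run, then neither does a slightly delayed copy of $\kappa$. Otherwise, take failing runs with delays tending to zero, and hold their outputs constant after failure. A subsequence of these outputs converges uniformly to some $y$, and the corresponding inputs converge in $\mathcal L_2$ to $\kappa(y)$. Their records lie in every $\mathcal A_N$, so Lemma 2 applies to $(\theta,\kappa(y),y)$ and gives a contradiction.

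### C. Storage for the Controller

Consider the following game on the record alone. Given a partition $\pi=\{0=s_0<\dots<s_l=T\}$, the controller chooses a constant input on each interval, and the opponent chooses any $Y$-valued output. The winning sets are $G^{N,\pi}_T=\{\phi_N>0\}$ and
$$G^{N,\pi}_{s_k}=\Big\{\eta:\ \exists u\in U\ \ \forall y(\cdot),\ \ \eta+\int_{s_k}^{s_{k+1}}r(t,u,y(t))\,dt\in G^{N,\pi}_{s_{k+1}}\Big\}.\tag{10}$$
The $Y$-valued signals on an interval form a weakly compact subset of $\mathcal L_2$, and the integral is weakly continuous in $y$. Hence the sets (10) are open.

A history whose record is winning stays winning when $N$ is increased, by the monotonicity of $\phi_N$. It also stays winning when $\pi$ is refined, since an input may be repeated.

**Lemma 3.** *For every compact $K\subseteq BRS$, there are $N$ and $\pi$ such that $(\theta,0)\in G_0^{N,\pi}$ for all $\theta\in c_0(K)$.*

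*Proof.* Fix $\theta\in c_0(K)$ and a successful controller for it. Extend its maps arbitrarily to all $Y$-valued outputs. We use partitions that contain its decision times $t_k$.

We claim that every history on $[0,t_k]$ that starts with $\theta$ and obeys the controller has its record in $G^{N,\pi}_{t_k}$ for some $(N,\pi)$. For $k=m$, this follows from Lemma 2.

Assume the claim for $k+1$, and take such a history on $[0,t_k]$. Let $u(\cdot)$ be the input that the controller prescribes next. Every output segment on $[t_k,t_{k+1}]$ leads to a winning record for some pair $(N,\pi)$. The same pair works on a weak neighborhood of that segment. Finitely many neighborhoods cover all segments. The largest of their levels and the union of their partitions give one pair that works for every segment.

The resulting records form a compact subset of the open set $G^{N,\pi}_{t_{k+1}}$. They stay in that set if $u(\cdot)$ is replaced by a $U$-valued step function sufficiently close in $\mathcal L_2$. Adding the breakpoints of this step function to $\pi$ proves the claim for $k$.

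For $k=0$ we obtain $(\theta,0)\in G_0^{N,\pi}$. Since these sets are open, a finite cover of $c_0(K)$ gives a common pair. ∎

The next lemma replaces the alternating quantifiers in (10) by a linear inequality.

**Lemma 4.** *For every $N$ and $\pi$, there are a function $W(t,\eta,u)\in[0,1]$ and a continuous function $\alpha_0(\eta)\ge0$ with the following properties.*

*(a) For bounded $u$, $W$ is Lipschitz in $(t,\eta,u)$ on each interval of $\pi$. Its jumps in $t$ are upward.*

*(b) Along $\dot\eta=r(t,u,y(t))$, with constant $u\in U$ and $y(t)\in Y$, one has $\dot W+\lambda\bar W\ge0$ almost everywhere.*

*(c) $W(0,\eta,u)\ge\alpha_0(\eta)$, and $\alpha_0>0$ on $G_0^{N,\pi}$.*

*(d) If every continuation of the record from $(t,\eta)$ ends in $\mathcal A_N$, then $W(t,\eta,u)=0$ for all $u\in U$.*

*Proof.* Start from $\alpha_l=\phi_N$ and define, backward in $k$,
$$\begin{aligned}E_k(t,\eta,u)&=\min_{y(\cdot)}\ \alpha_{k+1}\Big(\eta+\int_t^{s_{k+1}}r(s,u,y(s))\,ds\Big),\\ W&=\tfrac12E_k+\epsilon_k\bar E_k^{\,2}\qquad(s_k\le t<s_{k+1}),\\ \alpha_k&=\epsilon_k\bar E_k(s_k,\cdot)^2 .\end{aligned}$$
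The last interval includes $T$, and $u$ may be any vector. Inductively, $E_k$ takes values in $[0,1]$ and is Lipschitz for bounded $u$. Let $L_k>0$ bound $|\frac{d}{dt}\bar E_k|$ along the motions in (b), and choose
$$\epsilon_k=\min\{1/2,\ \lambda/(4L_k)\}.$$

At an interior partition point $s_{k+1}$, the left limit of $W$ is
$$\tfrac12\alpha_{k+1}+\epsilon_k\alpha_{k+1}^2\le\alpha_{k+1}\le W(s_{k+1},\cdot,\cdot).$$
This gives (a).

Along a motion in (b), $E_k$ is a minimum over a shrinking set of endpoints, so it is nondecreasing. Hence
$$\dot W\ge-2\epsilon_kL_k\bar E_k\ge-\tfrac\lambda2\bar E_k\ge-\lambda\bar W .$$

Since $\mu$ has support $U$, we have $\bar E_k>0$ exactly when $E_k>0$ for some $u\in U$. Backward induction gives $\{\alpha_k>0\}=G^{N,\pi}_{s_k}$, which proves (c).

The hypothesis of (d) passes to all later points of every continuation. At time $T$ it implies $\alpha_l=0$. Backward induction then gives $E_k=0$ for all $u\in U$ at such points, which proves (d). ∎

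### D. The Converse Theorem

**Theorem 2.** *Let Assumptions 1 and 2 hold. Fix any $\lambda>0$ and any probability measure $\mu$ with support $U$.*

*(i) Let $K\subseteq BRS$ be compact and let $0<\epsilon<1$. For all sufficiently large $N$, program (8) has a feasible point with $\rho\circ c_0\ge1-\epsilon$ on $K$ and $\rho\circ c_0\ge-\epsilon$ on $X_0$. In particular, one law of the form (7) succeeds on all of $K$.*

*(ii) The set $BRS$ is relatively open in $X_0$, and*
$$J_N\uparrow\nu(BRS).$$
*If $\Omega_N$ is certified by a feasible point of value $J_N-o(1)$, then $\Omega_N\subseteq BRS$ and $\nu(BRS\setminus\Omega_N)\to0$.*

*Proof.* **Step 1: a nonsmooth storage function.** Take $N,\pi$ from Lemma 3 and $W$ from Lemma 4. Choose $A>0$ such that $A\alpha_0(\theta,0)\ge1$ on $c_0(K)$. Put
$$V=A\big(Ne^{\lambda T}\beta_N(t,\zeta)-e^{\lambda t}W(t,\eta,u)\big),\qquad \rho^*(\theta)=\min\{1,A\alpha_0(\theta,0)\}.$$
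This $V$ has the form (5). On bounded sets it is bounded and Lipschitz in $(\zeta,u)$, uniformly in $t$, and $V-Lt$ is nonincreasing in $t$. By Lemma 4(c),
$$V(0,\zeta^0(\xi),u)\le-\rho^*(c_0(\xi))\qquad(\xi\in X_0).$$

Let $(t,x)\in\mathcal E$ and $u\in U$. If $\beta_N(t,\zeta)\ge1/N$, then $V\ge0$ because $W\le1$. Otherwise every continuation of $\eta$ ends in $\mathcal A_N$. Then $W=0$ by Lemma 4(d), and again $V\ge0$.

Now take a solution of $\dot\zeta=F$ on $[t,t']$, with constant $u\in U$ and constant $w$, that stays within $1/N$ of $\mathcal C_N$. Lemmas 1(b) and 4(a),(b) give
$$V(t',\zeta(t'),u)-V(t,\zeta(t),u)+\lambda\int_t^{t'}(\bar V-V)(s,\zeta(s),u)\,ds\le0 .\tag{11}$$

**Step 2: smoothing.** Let $\chi(s,e)\ge0$ be smooth, with integral one and compact support in $(0,T)\times\{|e|<1\}$. For $0<\delta<1/(2N)$, set
$$V_\delta(t,\zeta,u)=\int V\big((1-\delta)t+\delta s,\ \zeta+\delta e,\ u\big)\,\chi(s,e)\,ds\,de .$$
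This is still the sum of a function of $(t,\zeta)$ and a function of $(t,\eta,u)$. Both summands, and their first derivatives in $(t,\zeta)$, are jointly continuous. We claim that, on the sets in (6a), (6b) and (6c) respectively,
$$\mathcal DV_\delta\le L\delta(1+|w|^2),\qquad V_\delta\ge-L\delta,\qquad \bar V_\delta(0,\zeta^0)+\rho^*\circ c_0\le L\delta,\tag{12}$$
with $L$ independent of $\delta$.

The third inequality follows from the regularity noted in Step 1. For the second, let $(t,x)\in\mathcal E$ and $t'=(1-\delta)t+\delta s$. If $t'\ge t$, then $(t',x)\in\mathcal E$, so $V(t',\zeta,u)\ge0$. If $t'<t$, then $V(t',\zeta,u)\ge V(t,\zeta,u)-L\delta$. In both cases, the shift $\delta e$ costs at most $L\delta$.

For the first inequality, fix $(t,\zeta,u,w)$ with $t<T$, and put $F_0=F(t,\zeta,u,w)$. Start a solution with these constant inputs at time $(1-\delta)t+\delta s$ from $\zeta+\delta e$, and follow it for time $(1-\delta)a$. For small $a$, it stays within $1/N$ of $\mathcal C_N$. It ends within
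$$L\delta(1+|w|^2)a+O(a^2)$$
of $\zeta+\delta e+aF_0$, uniformly in $(s,e)$. Apply (11) and the Lipschitz bound, integrate against $\chi$, divide by $a$, and let $a\to0$. This gives
$$\partial_tV_\delta+\partial_\zeta V_\delta\cdot F_0+(1-\delta)\lambda(\bar V_\delta-V_\delta)\le L\delta(1+|w|^2).$$
Since $V_\delta$ is uniformly bounded, the first inequality in (12) follows. It extends to $t=T$ by continuity.

**Step 3: strict polynomial inequalities.** Work on a box containing $[0,T]\times\mathcal B_N\times U$. Approximate the two summands of $V_\delta$ separately by Bernstein polynomials, to accuracy $\delta$ in their values and in their first derivatives with respect to $(t,\zeta)$. Since $|F|\le L(1+|w|^2)$, the resulting polynomial $\tilde V$ satisfies (12) with a larger $L$. Fix that $L$.

Choose $L'\ge1+\sigma^2\max_{\hat X\times U}|h|^2$ and let
$$H=q_1+L'(T-t)+1 .$$
On $[0,T]\times\mathcal B_N\times U$, the function $H$ is bounded, $H\ge1$, and $\mathcal DH\le-(1+|w|^2)$. Hence $V^*=\tilde V+2L\delta H$ has the form (5), satisfies (6b) strictly, and obeys
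$$-\mathcal DV^*\ge L\delta(1+|w|^2).\tag{13}$$
Choose a polynomial $\rho$ with $\rho^*-\epsilon\le\rho\le\rho^*-\epsilon/2$ on $c_0(X_0)$. Then $\rho<1$ there, and $\rho$ has the lower bounds in (i). For small $\delta$, the pair $(V^*,\rho)$ satisfies (6c) strictly.

**Step 4: SOS representations.** We use the following theorem of Scherer and Hol [19], whose scalar case is due to Putinar [20]. Suppose that, for some constant $b$, the polynomial $b-|\cdot|^2$ has the form $s_0+\sum_is_i\gamma_i$ with SOS $s_i$. Then every symmetric polynomial matrix $P$ that is positive definite on $\{\gamma_i\ge0\ \forall i\}$ can be written as
$$P=P_0^\top P_0+\sum_i\gamma_iP_i^\top P_i$$
with polynomial matrices $P_i$.

The hypothesis holds for $\Gamma$ in the variables $(t,\zeta,u)$, and for $\Gamma_0$. Write
$$-\mathcal DV^*=\begin{bmatrix}1\\w\end{bmatrix}^{\!\top}P(t,\zeta,u)\begin{bmatrix}1\\w\end{bmatrix}.$$
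By (13), $P\succeq L\delta I$ on $[0,T]\times\mathcal B_N\times U$. The theorem gives the first constraint of (8), and its scalar case gives the others, with multipliers of some finite degree. These identities are feasible for (8) at every sufficiently high level. This proves (i).

**Step 5: volumes.** By Theorem 1, and by (i) applied to single points, $BRS$ is the union of the certified sets. It is therefore relatively open. Every feasible point satisfies
$$\int_{X_0}\rho\circ c_0\,d\nu\le\nu(\Omega)\le\nu(BRS).$$
Part (i) gives $\lim_NJ_N\ge\nu(K)-\epsilon\,\nu(X_0)$ for every compact $K\subseteq BRS$ and every $\epsilon\in(0,1)$. Inner regularity of $\nu$ completes the proof. ∎

## IV. Backward Reachability with Structured Perturbations

Theorem 2 is exact for the signals that the IQCs permit. We now give lists that permit exactly the signals generated by the standard perturbations. Gains are normalized to one, and $(v,w)$ denotes the signals of a single block. For $m=(v,w)$, write $[m,m']=v^\top v'-w^\top w'$. The test polynomials in (c)–(e) have rational coefficients, so the lists are countable.

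**(a) Disturbances with $\|w\|\le R$.** Use $R^2-\int_0^t|w|^2ds\ge0$.

**(b) Causal operators of gain at most one.** Use $\int_0^t[m,m]\,ds\ge0$.

**(c) Time-varying gains, $|w(t)|\le|v(t)|$.** Use $\int_0^t\omega(s)[m,m]\,ds\ge0$ for all polynomials $\omega\ge0$ on $[0,T]$. With $v=1$, this describes amplitude-bounded noise.

**(d) Real LTI systems in the closed unit ball of $\mathcal H_\infty$.** Put $\psi_0=1/(s+1)$. Use
$$\int_0^t\big(|\psi v|^2-|\psi w|^2\big)\,ds\ge0$$
for all scalar filters $\psi$ that are polynomials in $\psi_0$. These are IQCs of the type in [1, Example 1(a)].

**(e) Static maps $w=\varphi(v)$, with $\varphi(0)=0$ and Lipschitz constant at most one.** Use (c). In addition, for every symmetric polynomial $k\ge0$ on $[0,T]^2$, use
$$\int_0^t\Big([m(s),m(s)]\int_0^Tk(s,s')\,ds'-2\Big[m(s),\int_0^sk(s,s')m(s')\,ds'\Big]\Big)ds\ge0.\tag{14}$$
Expanding $k$ in powers of $s-s'$ puts this in the form (2), with a chain of integrators as the filter.

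**(f) Delays $w(t)=v(t-\vartheta)$, with constant $\vartheta\in[0,\vartheta_{\max}]$ and $v=0$ before time zero.** Make $\vartheta$ an unmeasured constant state. Choose real polynomials $P_j$ such that
$$|P_j(\vartheta,\psi_0(s))-e^{-\vartheta s}\psi_0(s)|\le1/j\qquad(\operatorname{Re}s\ge0,\ \ 0\le\vartheta\le\vartheta_{\max}).$$
They exist because $\psi_0$ maps the extended closed half-plane onto a closed disk. In that variable, $e^{-\vartheta s}\psi_0$ is analytic inside the disk and jointly continuous with $\vartheta$ up to its boundary. Use
$$\int_0^t\big(j^{-2}|v|^2-|\psi_0w-P_j(\vartheta,\psi_0)v|^2\big)\,ds\ge0,\qquad j\ge1.$$

The argument for (d) below is a form of time-domain model validation [21], [22].

**Theorem 3.** *Let Assumption 1 hold, and let $\Delta$ consist of finitely many independent blocks of types (a)–(f). Merge their lists, and place the sum of their norm bounds first. Then Assumption 2 holds. The runs are exactly the solutions of (1), for some $\Delta$ of this structure, that start in $X_0$ and stay in $\hat X$. Consequently, Theorem 2 applies to the BRS of the actual uncertain system.*

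*Proof.* Each integrand is concave in the instantaneous value of $w$, which gives Assumption 2. It remains to show that, for each block, the list holds on $[0,\tau]$ exactly when some member of the class produces $w$ from $v$ on $[0,\tau]$. Case (a) is immediate, and (c) follows from the density of polynomials.

In (b), validity follows from causality. Conversely, given $(v,w)$, define $\Delta(v')$ to equal $w$ up to the last time $s\le\tau$ such that $v'=v$ almost everywhere on $[0,s]$, and to be zero afterward. This operator is causal, has gain at most one, and maps $v$ to $w$.

In (d), validity follows from causality and $\psi\Delta=\Delta\psi$. For the converse we use the commutant lifting theorem [23], in the following form. If $B,B'$ are coisometries, then a contraction between invariant subspaces that intertwines their restrictions extends to a contraction that intertwines $B$ and $B'$.

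Let $B,B'$ be the causal filter $1-2\psi_0=(s-1)/(s+1)$ acting on complex $\mathcal L_2(-\infty,\tau]$, in the dimensions of $v$ and $w$. After time reversal, their adjoints are the unilateral shifts on the Hardy space, so they are coisometries. Extend $v,w$ by zero to negative times. The IQCs at $t=\tau$ imply that
$$p(B)v\mapsto p(B')w,\qquad p\text{ a polynomial},$$
is a well-defined intertwining contraction. It passes to the closures of these subspaces, and the theorem extends it to the whole spaces. The adjoint of the extension intertwines the shifts, so it is multiplication by an $\mathcal H_\infty$ function. The extension is therefore a causal LTI contraction that maps $v$ to $w$. Its real part does the same.

In (e), let $m_t$ be $m$ truncated at time $t$. The left side of (14) equals
$$\frac12\int_0^T\!\!\int_0^Tk(s,s')\,[m_t(s)-m_t(s'),\ m_t(s)-m_t(s')]\,ds\,ds' .$$
This is nonnegative if $w=\varphi(v)$. Conversely, if it is nonnegative at $t=\tau$ for all $k$, then
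$$|w(s)-w(s')|\le|v(s)-v(s')|$$
for almost all $(s,s')\in[0,\tau]^2$. Together with (c), this shows that the essential range of $m$, with the origin added, is the graph of a $1$-Lipschitz map. By Kirszbraun's theorem [24], such a map between Euclidean spaces has a $1$-Lipschitz extension to the whole space.

In (f), validity follows from the approximation bound and causality. Conversely, the IQCs give $\|\psi_0(w-v(\cdot-\vartheta))\|\le2\|v\|/j$ on $[0,\tau]$ for every $j$. Since $\psi_0$ is injective on $\mathcal L_2[0,\tau]$, we obtain $w=v(\cdot-\vartheta)$. ∎

## V. Example

The following certificate can be checked by hand. A vehicle has an unknown lateral offset $x_1(0)\in[-1,1]$ from an obstacle, and it must achieve $|x_1(1)|>0.1$. It sees only a noisy estimate $y=x_2$:
$$\dot x_1=u,\qquad\dot x_2=u+10(x_1-x_2)+w,\qquad x_2(0)=0,\qquad\|w\|\le0.1 .$$
Take $U=\{-1,1\}$, $\mu$ uniform and $\lambda=10$. The safe set is a ball so large that no run reaches its boundary. The proof of Theorem 1 then needs (6b) only for the target condition.

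Put $e=x_1-x_2$ and $q=0.01-\int_0^tw^2ds$. Let
$$S=-x_1^2+(1+4t)e^2+0.5q+0.1t^2-0.06t-0.008,\qquad Z=-0.2\,yu .$$
Using $u^2=1$, we find that $-\mathcal DV$ is the quadratic form in $(u,e,w)$ with matrix
$$\begin{bmatrix}0.26-0.2t&2&0.1\\2&16+80t&1+4t\\0.1&1+4t&0.5\end{bmatrix}.$$
The matrix is affine in $t$. The Schur complements of its last entry at $t=0$ and $t=1$ are
$$\begin{bmatrix}0.24&1.8\\1.8&14\end{bmatrix}\succ0,\qquad\begin{bmatrix}0.04&1\\1&46\end{bmatrix}\succ0,$$
so (6a) holds. At $t=1$,
$$V=(0.03-x_1^2-0.2x_1u)+5(e+0.02u)^2+0.5q,$$
which is nonnegative when $|x_1|\le0.1$. Initially, $\bar V=-0.003$. By Theorem 1, the law $u=\operatorname{sign}y$, sampled fast enough and with either sign at $y=0$, succeeds for every initial offset.

No locally Lipschitz feedback with values in $[-1,1]$ can do this, even with access to the full state. Under such a law, with $w=0$, the value $x_1(1)$ depends continuously on $x_1(0)$. It is nonnegative for $x_1(0)=1$ and nonpositive for $x_1(0)=-1$, so it vanishes for some initial offset. The method of [1] therefore cannot certify this initial set at any degree.

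## VI. Conclusions

Under Assumptions 1 and 2, finite-horizon robust reachability by output feedback is characterized by a hierarchy of semidefinite programs. The storage function can always be split into a part that does not depend on the control input and a part that depends only on quantities known to the controller. The resulting controllers are finite-dimensional, and the certified sets converge in measure to the BRS. This holds for the actual perturbation classes of Section IV.

The proof uses compactness and gives no bound on the level needed for a given accuracy. The number of variables grows with the level, and the programs have not been tested numerically. Infinite horizons and direct feedthrough from $w$ to $v$ are not covered.
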